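# Per-User Fusion Can Need Exponentially More Access Points Than Joint Activity Detection in Overloaded Cell-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In cell-free massive MIMO, user activity is often detected *separably*: each access point (AP) processes its own pilot signal and sends a few bits about each user, and each user is then decided from the bits about that user. We determine the worst-case loss of this architecture relative to joint detection, up to constant factors. We assume Gaussian pilots, Rayleigh fading and activity probability $\lambda\le 1/2$. The number of users $N$ and the pilot length $L$ tend to infinity with $N/L\to\gamma$, where $\lambda\gamma>1$. The worst case is taken over all bounded large-scale fading profiles with independently placed users and APs. We show that the error probability of the best one-bit separable detector with $M\ge2$ APs exceeds that of joint detection with $m\ge 6$ APs by $\Theta(\min\{1,m/\log M\})$ in the worst case. For co-located APs, $m$ is replaced by $\sqrt m$. Hence $\exp(\Theta(m/\delta))$ APs are necessary and sufficient to come within a small $\delta$ of joint detection in every network. The lower bounds allow arbitrary local processing, including exact minimum mean square error (MMSE) estimation. They hold for $b$-bit messages with $M$ replaced by $Mb$. The upper bounds are attained by counting votes from an exponential-time local estimator, for which we prove a decoupling principle with independent noise across APs.

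## I. Introduction

In Internet-of-Things networks, many users share a short pilot interval and only some of them transmit. The receiver must first find out which users are active. In a cell-free network, the evidence is spread over many APs. One must therefore decide how much processing to leave to the APs and how much to do at the central processing unit (CPU).

Joint processing is a multiple measurement vector (MMV) problem. It has been treated by approximate message passing (AMP) in [2], [3] and by covariance methods in [4], [5]. Guo and Gursoy [1] study the single measurement vector (SMV) alternative, in which each AP performs MMSE estimation alone and the CPU fuses the results user by user. Assuming replica symmetry and independent effective noise at different APs, they show that the error probability vanishes as the number of APs grows. They evaluate the loss relative to MMV processing numerically.

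Bai and Larsson [6] fuse local likelihood ratios. They show that the state evolution of AMP remains block diagonal across APs, and they compare distributed and centralized AMP by simulation. Reeves and Gastpar [7] give bounds for joint and two-stage support recovery when the non-zero components are identically distributed. To our knowledge, the loss of the best separable detector under unequal large-scale fading has not been characterized.

We show that this loss is governed by a near–far effect. Suppose that strong users occupy all but a fraction $\varepsilon$ of the pilot dimensions. A receiver that knows which of them are active can null them and detect weak users in the remaining dimensions. However, the strong users can be as powerful as $e^{c/\varepsilon}$ and still be unidentifiable at a single AP, although five APs together identify them.

Under the assumptions stated in the abstract, the contributions are as follows.

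- We construct networks in which every separable detector with $M$ APs and $b$-bit messages is worse than joint detection with $m\ge6$ APs by at least $c\min\{1,m/\log(Mb)\}$.
- We prove that in every network, a one-bit counting rule is worse by at most $Cm/\log M$. The proof needs neither replica symmetry nor an independence assumption on the effective noise.
- For co-located APs, we prove both bounds with $\sqrt m$ in place of $m$.
- We show that the load matters: if $\lambda\gamma<1$, the gap is at most $Cm\sqrt{(\log M)/M}$.

Several ingredients come from earlier work. Nulling is the decorrelator of [8], and the joint support estimator is the nearest subspace estimator of [7]. Stable recovery with slightly more measurements than non-zero components is known from [9]; we need an explicit constant. The rotation in Section IV appears in [10], and the use of oddness there follows [6]. The double Cauchy–Schwarz step in Section VI is borrowed from communication complexity [11].

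Section II gives the model and Section III collects preliminaries. Sections IV and V contain the upper bounds. Section VI analyzes the near–far networks, Section VII states and proves the main theorem, and Section VIII concludes.

## II. System Model

A *network* consists of a distribution $\mu$ of user sites, a distribution $\nu$ of AP sites, a bounded measurable gain function $\beta(u,v)\ge0$, and a noise variance $\sigma_0^2>0$. The sites $u_i\sim\mu$ and $v_j\sim\nu$ are drawn independently, and $\beta_{ij}=\beta(u_i,v_j)$. The network is *co-located* if $\nu$ is a point mass. The disk model of [1] is one example of a network.

AP $j$ receives
$$
\mathbf y_j=\boldsymbol\Phi\boldsymbol\theta_j+\mathbf n_j,\qquad \theta_{ij}=a_i\beta_{ij}^{1/2}h_{ij}. \tag{1}
$$
Here $a_i\sim\mathrm{Bernoulli}(\lambda)$ with $0<\lambda\le1/2$, $h_{ij}\sim\mathcal{CN}(0,1)$, and $\mathbf n_j\sim\mathcal{CN}(0,\sigma_0^2\mathbf I)$. The $L\times N$ matrix $\boldsymbol\Phi$ has columns $\boldsymbol\phi_i$ and $\mathcal{CN}(0,1/L)$ entries. All these variables are independent. The network, the sites and $\boldsymbol\Phi$ are known to all APs and to the CPU.

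The error probability of a detector is $N^{-1}\sum_i\mathbb P(\hat a_i\ne a_i)$. Let $P_{\rm joint}(m)$ be its minimum over all functions of $\mathbf y_1,\dots,\mathbf y_m$.

In a *separable detector*, AP $j$ sends a message $d_{ij}\in\{0,1\}^b$ for every user $i$. The message is an arbitrary, possibly randomized, function of $\mathbf y_j$. The decision $\hat a_i$ is an arbitrary function of $d_{i1},\dots,d_{iM}$. Let $P_{\rm sep}(M,b)$ be the infimum of the error probability over these detectors.

We let $N/L\to\gamma\in(0,\infty)$ with all other parameters fixed, write $\kappa=\lambda\gamma$, and define
$$
\mathrm{Gap}(m,M,b)=\sup_{\text{networks}}\ \limsup_{N\to\infty}\ \big[P_{\rm sep}(M,b)-P_{\rm joint}(m)\big]. \tag{2}
$$
Restricting the supremum to co-located networks defines $\mathrm{Gap}_{\rm co}$.

**Remark 1:** The distributed detector of [1] is separable with $b=1$. The SMV based centralized detector of [1] and the distributed AMP of [6] are separable once their local statistics are quantized to any fixed precision. Some limit on precision is needed, because one real number can encode all of $\mathbf y_j$.

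**Remark 2:** The positive constants $c,C$ depend only on $\lambda$ and $\gamma$ and may change between occurrences. Logarithms are natural, and $H$ is the binary entropy. "With high probability" (w.h.p.) and $o_P(\cdot)$ refer to $N\to\infty$.

## III. Preliminaries

We use the following standard facts.

**(F1)** Let an $L'\times k$ matrix have independent $\mathcal{CN}(0,1/L)$ entries, with $L'/L\to1$ and $k/L\to y\ge0$. Its largest singular value tends to $1+\sqrt y$ in probability. If $y<1$, its smallest singular value tends to $1-\sqrt y$ [12, Ch. 5].

**(F2)** Let $(\zeta_1,\zeta_2)$ be circularly symmetric Gaussian with correlation coefficient $\rho$. For centered square-integrable $f_1(\zeta_1)$ and $f_2(\zeta_2)$, Gebelein's inequality [13] gives $|\mathbb E f_1^*f_2|\le|\rho|\,\|f_1\|_2\|f_2\|_2$.

**(F3)** A sum $X$ of $n$ independent unit exponentials satisfies $\mathbb P(X\le x)\le(ex/n)^n$. A sum $X$ of $\ell$ independent copies of $\|\mathbf w\|^2$, with $\mathbf w\sim\mathcal{CN}(0,\mathbf G)$, satisfies
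$$
\mathbb P\big(X\le(1-\delta)\ell\operatorname{tr}\mathbf G\big)\le e^{-\ell\delta^2/2},\qquad 0<\delta<1.
$$
The latter is the Chernoff bound, using $\det(\mathbf I+s\mathbf G)\ge1+s\operatorname{tr}\mathbf G$.

**(F4)** A test between two laws with priors $\lambda\le1/2$ and $1-\lambda$ has error at least $\lambda(1-\mathrm{TV})$, where $\mathrm{TV}$ is their total variation distance.

## IV. SMV Based Estimation in Arbitrary Networks

Fix $0<\varepsilon<1/4$. For an AP site $v$, define
$$
T(v)=\inf\{T\ge0:\ \kappa\,\mu(\beta(\cdot,v)>T)\le1-\varepsilon\}. \tag{3}
$$
The infimum is attained. If $T(v)>0$, then $\kappa\,\mu(\beta(\cdot,v)\ge T(v))\ge1-\varepsilon$.

We show that a single AP can reduce its effective noise to $e^{C/\varepsilon}(\sigma_0^2+T(v))$. A *subsystem* is the model (1) with $L'=L-o(L)$ rows and $N-o(N)$ users, the pilot entries still having variance $1/L$. We omit $j$ and $v$ when only one AP is involved.

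### A. Initial Estimate

**Property 1** *[Sparse Least Squares]:* In a subsystem, let $\hat{\boldsymbol\theta}$ minimize $\|\mathbf y-\boldsymbol\Phi\mathbf x\|$ over vectors with at most $k=\lfloor(1-\varepsilon/2)L\rfloor$ non-zero entries. Then w.h.p.
$$
\sigma_0^2+\|\boldsymbol\theta-\hat{\boldsymbol\theta}\|^2/L\le\tau_0:=e^{C/\varepsilon}(\sigma_0^2+T).
$$

*Proof:* Write $\boldsymbol\theta=\boldsymbol\theta'+\boldsymbol\theta''$, where $\boldsymbol\theta'$ contains the entries with $\beta_i>T$. W.h.p., $\boldsymbol\theta'$ is $k$-sparse and $\|\boldsymbol\theta''\|^2\le2\kappa TL$. Optimality of $\hat{\boldsymbol\theta}$ and (F1) then give
$$
\|\boldsymbol\Phi(\boldsymbol\theta'-\hat{\boldsymbol\theta})\|^2\le4\|\boldsymbol\Phi\boldsymbol\theta''+\mathbf n\|^2\le C(\sigma_0^2+T)L.
$$

The vector $\boldsymbol\theta'-\hat{\boldsymbol\theta}$ lies in one of at most $2^N$ subspaces spanned by $\boldsymbol\theta'$ and $k$ coordinate vectors. These subspaces are independent of $\boldsymbol\Phi$. Each of their unit spheres has a $\delta$-net of size at most $(3/\delta)^{2(k+1)}$.

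If $\|\boldsymbol\Phi\|\le C$ and a unit vector in one of the subspaces satisfies $\|\boldsymbol\Phi\mathbf x\|\le\delta$, then some net point satisfies $\|\boldsymbol\Phi\mathbf x\|\le C\delta$. By (F3), this has probability at most
$$
2^N(3/\delta)^{2(k+1)}(C\delta)^{2L'}\le C^L\delta^{\varepsilon L/2},
$$
which vanishes for a suitable $\delta=e^{-C/\varepsilon}$. Hence $\|\boldsymbol\theta'-\hat{\boldsymbol\theta}\|^2\le C\delta^{-2}(\sigma_0^2+T)L$ w.h.p. ∎

### B. Effective Noise Level

**Property 2** *[A Noise Level Preserved by Denoising]:* There exist $\tau=\tau(v)\in[\tau_0,e^{C/\varepsilon}\tau_0]$ and a denoiser $\eta(z;\beta)$ such that
$$
\sigma_0^2+\gamma\,\mathbb E|\theta-\eta(\theta+\zeta;\beta)|^2\le\tau. \tag{4}
$$
Here $(\beta,\theta)$ belongs to a random user, and $\zeta\sim\mathcal{CN}(0,\tau)$ is independent of it. The denoiser is odd in $z$, and it is bounded and Lipschitz in $z$ uniformly in $\beta$.

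*Proof:* Let $\mathrm{mse}(s)$ be the MMSE of $a\sqrt s\,h$ in unit noise. Clearly $\mathrm{mse}(s)\le\min\{\lambda s,1\}$.

For $s\ge2$, consider the estimator $z\mathbf 1\{|z|^2>t\}$ with $t=\log s$. Its error is $(1+t)/s$ when $a=0$. When $a=1$, its error is at most $1+(1+t)t/s$, because $\mathbb E[|\theta|^2\mid z]\le1+|z|^2$ and $\mathbb P(|z|^2\le t)\le t/s$. Therefore
$$
\int_0^\infty(\mathrm{mse}(s)-\lambda)_+\,\frac{ds}{s}\le C.
$$

Averaging over an interval of $\log\tau$ of length $C/\varepsilon$ yields a value $\tau$ in the stated range with $\gamma\,\mathbb E(\mathrm{mse}(\beta/\tau)-\lambda)_+\le\varepsilon/2$. Take the smallest such value. We may assume $\tau_0\ge4(\sigma_0^2+\kappa T)/\varepsilon$. Treating $\beta\le T$ and $\beta>T$ separately gives
$$
\sigma_0^2+\gamma\tau\,\mathbb E\,\mathrm{mse}(\beta/\tau)\le\sigma_0^2+\kappa T+(1-\varepsilon/2)\tau<\tau.
$$

The posterior mean equals $\beta z/(\beta+\tau)$ times the logistic function of
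$$
\frac{\beta|z|^2}{\tau(\beta+\tau)}-\log\frac{(1-\lambda)(\beta+\tau)}{\lambda\tau}.
$$
It is odd, and it is uniformly Lipschitz because $\beta$ is bounded. Projecting it onto a sufficiently large disk gives (4). ∎

### C. Decoupling Across APs

The initial errors at different APs may be correlated, since the APs share $\boldsymbol\Phi$ and the activities. Repeated local denoising removes this correlation.

**Property 3** *[Decoupling With Independent Noise]:* Fix $v_1,\dots,v_M$ and put $\tau_j=\tau(v_j)$. For every $t$ there are statistics $z_{ij}^{(t)}$, computed by AP $j$ alone, such that for every bounded Lipschitz $\psi$,
$$
\lim_{t\to\infty}\limsup_{N\to\infty}\Big|\frac1N\sum_i\mathbb E\,\psi\big(a_i,(z^{(t)}_{ij})_j\big)-\mathbb E\,\psi\big(a,(\theta_j+\zeta_j)_j\big)\Big|=0.
$$
Here $(a,\theta_1,\dots,\theta_M)$ belongs to a random user, and the $\zeta_j\sim\mathcal{CN}(0,\tau_j)$ are independent of it and of each other.

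*Proof:* Let $\alpha=\max_j(1-\sigma_0^2/\tau_j)<1$. We construct, by induction on $t$, local estimators whose error vectors satisfy
$$
\sigma_0^2+\frac{\|\mathbf e_j\|^2}L\le\tau_j+o_P(1),\qquad
\frac{|\mathbf e_j^H\mathbf e_l|}L\le\alpha^t\sqrt{\tau_j\tau_l}+o_P(1)\quad(j\ne l) \tag{5}
$$
along every sequence of subsystems. Property 1 and the Cauchy–Schwarz inequality give the case $t=0$.

Assume (5). Partition the users into blocks of sizes between $\sqrt N$ and $2\sqrt N$. For a block $J$, take the polar decomposition $\boldsymbol\Phi_J=\mathbf U\mathbf R$. Complete $\mathbf U$ to a unitary matrix $[\mathbf U,\mathbf U_\perp]$ that depends only on $\boldsymbol\Phi_J$. By (F1), $\|\mathbf R-\mathbf I\|=o_P(1)$.

The observations $\mathbf U_\perp^H\mathbf y_j$ form a subsystem without the users in $J$. Each AP applies the estimator in (5) to this subsystem and computes
$$
\tilde{\mathbf z}_j=\mathbf U^H(\mathbf y_j-\boldsymbol\Phi_{J^c}\hat{\boldsymbol\theta}_j)=\mathbf R\boldsymbol\theta_{J,j}+\mathbf U^H\boldsymbol\Phi_{J^c}\mathbf e_j+\mathbf U^H\mathbf n_j. \tag{6}
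$$
The matrix $\mathbf U^H\boldsymbol\Phi_{J^c}$, the vectors $\mathbf U^H\mathbf n_j$ and the variables of the users in $J$ are independent of each other and of the subsystem. Given $(\mathbf e_j)_j$, the last two terms in (6) are therefore Gaussian and independent across $i\in J$. Their variances are $s_j=\sigma_0^2+\|\mathbf e_j\|^2/L$, and their covariances across APs are $\mathbf e_l^H\mathbf e_j/L$.

AP $j$ computes $\hat s_j=\|\tilde{\mathbf z}_j\|^2/|J|-\lambda\,\mathbb E\beta(u,v_j)$, which equals $s_j+o_P(1)$. It then adds independent Gaussian noise of variance $(\tau_j-\hat s_j)_+$. The result has the form
$$
z_{ij}^{(t)}=\theta_{ij}+\zeta_{ij}+r_{ij},\qquad \frac1{|J|}\sum_{i\in J}|r_{ij}|^2=o_P(1). \tag{7}
$$
Given $(\mathbf e_j)_j$, the vectors $(\zeta_{ij})_j$ are i.i.d. Gaussian and independent of the users in $J$. They have variances $\tau_j$ and correlation coefficients of modulus at most $\alpha^t+o_P(1)$.

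Take $\eta_j(z^{(t)}_{ij};\beta_{ij})$ as the new estimate. By the Lipschitz property and the conditional law of large numbers, block averages of error products equal their conditional expectations with $r_{ij}=0$, up to $o_P(1)$. By (4), the mean square errors $\mathcal E_j$ in this scalar model satisfy $\gamma\mathcal E_j\le\tau_j-\sigma_0^2\le\alpha\tau_j$.

For the cross terms, condition on the user's site and activity. Then $\theta_j$ and $\theta_l$ are independent and symmetric. The function
$$
f_j(\zeta)=\mathbb E_{\theta_j}[\theta_j-\eta_j(\theta_j+\zeta;\beta_j)]
$$
is odd, and hence centered. By (F2) and the Jensen and Cauchy–Schwarz inequalities, the expected error product has modulus at most $(\alpha^t+o_P(1))\sqrt{\mathcal E_j\mathcal E_l}$.

The block averages have bounded second moments, and these statements hold along every sequence of blocks. The remainders thus vanish in $L^1$, uniformly over blocks. Summing over blocks proves (5) for $t+1$. The property now follows from (7), since $\alpha^t\to0$. ∎

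## V. Activity Detection in Arbitrary Networks

Call a link $(u,v)$ *good* if $\beta(u,v)\ge\varepsilon^3(\sigma_0^2+T(v))$, and *bad* otherwise. Let
$$
\mathcal U=\{u:\ \nu(v:(u,v)\text{ is good})<\varepsilon\}.
$$
We show that a counting rule detects the users outside $\mathcal U$, while joint detection gains little on the users in $\mathcal U$.

### A. Distributed Activity Detection

**Property 4** *[Counting Rule]:*
$$
\limsup_N P_{\rm sep}(M,1)\le\lambda\mu(\mathcal U)+\exp(-Me^{-C/\varepsilon}).
$$

*Proof:* Set $d_{ij}=\mathbf 1\{|z^{(t)}_{ij}|^2>\tau_j\log2\}$, and declare user $i$ active if $\sum_jd_{ij}>(1/2+\delta)M$. The boundary of the error event has probability zero in the scalar model. Property 3 and bounded convergence over the AP sites therefore reduce the analysis to that model. There, the votes are i.i.d. given $(u,a)$.

If $a=0$, each vote is a fair coin. If $a=1$ and $s=\beta(u,v)/\tau(v)$, the vote is one with probability
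$$
2^{-1/(1+s)}\ge\tfrac12+\tfrac16\min\{s,1\}. \tag{8}
$$
On good links, $s\ge s_0:=e^{-C/\varepsilon}$. Choose $\delta=\varepsilon s_0/12$. By Hoeffding's inequality, the false alarm probability is at most $e^{-2M\delta^2}$ for every $u$. The miss probability obeys the same bound for $u\notin\mathcal U$. ∎

### B. Oracle Bound for Joint Detection

**Property 5** *[Oracle Bound]:*
$$
\liminf_N P_{\rm joint}(m)\ge\lambda\mu(\mathcal U)-Cm\varepsilon.
$$
In a co-located network, $m$ can be replaced by $\sqrt m$ on the right.

*Proof:* Reveal all activities except $a_i$. Let $\boldsymbol\Sigma_{j,-i}$ be the covariance of $\mathbf y_j$ without user $i$, and put
$$
s_{ij}=\beta_{ij}\boldsymbol\phi_i^H\boldsymbol\Sigma_{j,-i}^{-1}\boldsymbol\phi_i,\qquad w_{ij}=\frac{s_{ij}}{1+s_{ij}}.
$$
After whitening, the two hypotheses at AP $j$ differ in one coordinate, whose variance is $1$ or $1+s_{ij}$. Their squared Bhattacharyya coefficient is $1-s_{ij}^2/(2+s_{ij})^2\ge1-w_{ij}^2$. Hence $\mathrm{TV}\le(\sum_jw_{ij}^2)^{1/2}$. This bound is at most $\sum_jw_{ij}$, and it equals $\sqrt m\,w_{i1}$ in a co-located network.

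By (F4), it suffices to prove
$$
\frac1N\sum_i\mathbb E[\mathbf 1\{u_i\in\mathcal U\}w_{i1}]\le C\varepsilon+o(1). \tag{9}
$$
Good links contribute at most $\varepsilon$.

Let $\boldsymbol\Sigma$ be the covariance of $\mathbf y_1$ given all activities, and let $\boldsymbol\Sigma_{\rm bad}$ be the part due to bad links. Since $w_{i1}$ is independent of $a_i$, the Sherman–Morrison formula gives
$$
\lambda\,\mathbb E\sum_{i:\,(u_i,v_1)\text{ bad}}w_{i1}=\mathbb E\operatorname{tr}(\boldsymbol\Sigma^{-1}\boldsymbol\Sigma_{\rm bad}).
$$

Fix $v_1$. By (F1), $\|\boldsymbol\Sigma_{\rm bad}\|\le C\varepsilon^3(\sigma_0^2+T)$ w.h.p. If $T>0$, then w.h.p. at least $k=\lfloor(1-2\varepsilon)L\rfloor$ active users have gain at least $T$. Since $1-\sqrt{1-2\varepsilon}\ge\varepsilon$, (F1) shows that $\boldsymbol\Sigma$ has $k$ eigenvalues of size at least $\varepsilon^2(\sigma_0^2+T)/2$. This is trivially true when $T=0$.

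Evaluate the trace in an eigenbasis of $\boldsymbol\Sigma$. Every term is at most $1$, and w.h.p. $k$ of the terms are at most $C\varepsilon$. The expected trace is thus at most $(C\varepsilon+o(1))L$, which proves (9). ∎

## VI. Activity Detection in Near–Far Networks

### A. Construction

Assume $\kappa>1$. Given $M$ and $b$, set
$$
\Lambda=\frac{H(\lambda)}\lambda\ge2\log2,\qquad B=(AMb)^2,\qquad \varepsilon=\frac{\Lambda}{4\log B}.
$$
The large constant $A=A(\lambda,\gamma)$ is chosen last, and the constants $c,C$ in this section do not depend on it. We may therefore assume that $\varepsilon\le1/100$ and that $B$ exceeds any fixed power of $1/\varepsilon$.

Choose $D=D(\lambda)\ge1$ such that, for every $n$, the average of $n$ independent unit exponentials lies in
$$
\big[(1+D/\sqrt n)^{-1},\ 1+D/\sqrt n\big] \tag{10}
$$
with probability at least $1-\lambda/4$. This is possible by Chebyshev's inequality for large $n$, and by increasing $D$ for the finitely many remaining $n$.

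Let $r,n$ be positive integers such that $\omega=\varepsilon\sqrt n/(16D^3)$ satisfies $r\omega\le\kappa-1$. In particular, $n\le C/\varepsilon^2$ and $\omega\ge c\varepsilon$. The network $\mathcal N(r,n)$ has $\sigma_0^2=1$, has $r$ equally likely AP sites, and has three kinds of users.

- A user is *strong* with probability $(1-\varepsilon)/\kappa$. Its gain is $B$ at every site.
- For each $l\le r$, a user belongs to *weak group* $l$ with probability $\omega/\kappa$. Its gain is $1/\omega$ at site $l$ and zero elsewhere.
- The remaining users are *out of range* and have zero gain.

We condition on the sites. The number $N_1$ of strong users satisfies $\lambda N_1/L\to1-\varepsilon$. Let $\mathcal S$ be the set of active strong users.

### B. Separable Detection

In this subsection, $\mathbf a$ and $\mathbf x$ denote the activities and effective channels of the strong users at one AP. Split their noisy signal into its first coordinate and the other $L-1$ coordinates:
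$$
z_1=\mathbf g\mathbf x+n_1,\qquad \mathbf z'=\boldsymbol\Psi\mathbf x+\mathbf n'. \tag{11}
$$
Let $(\mathbf a',\mathbf x')$ be a conditionally independent copy of $(\mathbf a,\mathbf x)$ given $(\boldsymbol\Psi,\mathbf z')$. Let $(\tilde{\mathbf x},\tilde{\mathbf x}')$ be a conditionally independent copy of $(\mathbf x,\mathbf x')$ given $(\boldsymbol\Psi,\mathbf a,\mathbf a')$. The row $\mathbf g$ is independent of all these variables.

**Property 6** *[Spread of the Local Posterior]:* W.h.p., $\|\mathbf x-\mathbf x'-\tilde{\mathbf x}+\tilde{\mathbf x}'\|^2\ge cBL$.

*Proof:* Given $\boldsymbol\Psi$, let $p$ be the density of $\mathbf z'$ and let $p_{\mathbf a}$ be its density given $\mathbf a$. The latter is Gaussian with covariance $\boldsymbol\Sigma_{\mathbf a}=\mathbf I+B\boldsymbol\Psi_{\mathcal S}\boldsymbol\Psi_{\mathcal S}^H$. Let $p_*$ be the $\mathcal{CN}(0,B\mathbf I)$ density. With probability at least $1-1/L$, we have $p(\mathbf z')\ge p_*(\mathbf z')/L$.

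By Gram–Schmidt, $\det(L\boldsymbol\Psi_{\mathcal S}^H\boldsymbol\Psi_{\mathcal S})$ is a product of independent Gamma variables with shapes $L-1,\dots,L-|\mathcal S|$. Hence
$$
\frac1L\log\det\boldsymbol\Sigma_{\mathbf a}\ge(1-\varepsilon)\log B+\int_\varepsilon^1\log t\,dt+o_P(1),
$$
and the integral is at least $-1$. Also, $\mathbf z'^H\boldsymbol\Sigma_{\mathbf a}^{-1}\mathbf z'=L+o_P(L)$ and $\|\mathbf z'\|^2/B\le L+o_P(L)$. Consequently,
$$
\log\frac{p_{\mathbf a}(\mathbf z')}{p(\mathbf z')}\le(1+\Lambda/4)L+o_P(L).
$$

The prior probability of the realized $\mathbf a$ is $\exp(-(1-\varepsilon)\Lambda L+o_P(L))$. Since $0.74\Lambda-1>1/40$, its posterior probability is at most $e^{-L/40}$ w.h.p. By exchangeability, the same holds for $\mathbf a'$.

Choose $c_1>0$ so that Hamming balls of radius $2c_1N$ contain at most $e^{L/80}$ points. The probability that $\mathbf a'$ lies in the ball around $\mathbf a$ is then at most $e^{L/80-L/40}+o(1)$. By symmetry, it suffices to consider the event that $\{k:a_k=1,a'_k=0\}$ has at least $c_1N$ elements. Let $I$ consist of its first $\lceil c_1N\rceil$ elements. Both $\mathbf x'$ and $\tilde{\mathbf x}'$ vanish on $I$.

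Given $(\boldsymbol\Psi,\mathbf a)$, the active entries of $\mathbf x$ are i.i.d. $\mathcal{CN}(0,B)$. Fix a value $\mathbf a''$ of $\mathbf a'$ in the event considered, and a vector $\mathbf w$. For small $c_2>0$, (F3) gives
$$
\mathbb P\big(\mathbf a'=\mathbf a'',\ \|(\mathbf x-\mathbf w)_I\|^2\le c_2BN\mid\boldsymbol\Psi,\mathbf a\big)\le(ec_2/c_1)^{c_1N}.
$$
Average $\mathbf w$ over the conditional law of $\tilde{\mathbf x}$, and sum over $\mathbf a''$. The resulting bound $2^N(ec_2/c_1)^{c_1N}$ vanishes if $c_2$ is small enough. ∎

We next show that this uncertainty hides a weak user from every short message.

**Property 7** *[Failure of Separable Detection]:* In $\mathcal N(r,n)$, every separable detector with $M$ APs and $b$-bit messages has error at least $\lambda(1-\varepsilon^2)-o(1)$ on each weak user. The term $o(1)$ is uniform over detectors and users. The bound holds even if the CPU is told the activities of all other users.

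*Proof:* Fix a weak user $i$ and an AP $j$ at the site of its group. Condition on the pilots of all users that are not strong, and on their activities except $a_i$. After a rotation, $\boldsymbol\phi_i$ points along the first coordinate. The strong users and the noise contribute $\mathbf z=(z_1,\mathbf z')$ as in (11).

Let $f_t(\mathbf z)$ be the probability that $d_{ij}=t$ when $a_i=0$, averaged over the fading of the other weak users and the randomness of the AP. These functions sum to one. They may depend on $(\mathbf g,\boldsymbol\Psi)$, but they do not depend on $\mathbf a$.

When $a_i=1$, the function $f_t$ is replaced by $\Gamma f_t$. Here $\Gamma$ is convolution in $z_1$ with $\mathcal{CN}(0,q)$, where $q=\|\boldsymbol\phi_i\|^2/\omega$. With $F_t=\Gamma f_t-f_t$, we claim that
$$
\mathbb E\sum_t\big|\mathbb E[F_t(\mathbf z)\mid\mathbf a,\mathbf g,\boldsymbol\Psi]\big|\le\frac{C(1+q)(b+\log B)}B+o(1). \tag{12}
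$$

*Step 1: Fourier decay.* Let $s(\mathbf a)\in\{\pm1\}$ be arbitrary, and allow it to depend on $(\mathbf g,\boldsymbol\Psi)$. For $\xi\in\mathbb C$, put $\chi(w)=e^{\mathrm i\operatorname{Re}(\xi^*w)}$ and
$$
X(\xi)=\mathbb E[s(\mathbf a)\chi(\mathbf g\mathbf x)\mid\mathbf z',\mathbf g,\boldsymbol\Psi].
$$
Then
$$
\begin{aligned}
\mathbb E|X(\xi)|^2&=\mathbb E\big[s(\mathbf a)s(\mathbf a')\chi(\mathbf g(\mathbf x-\mathbf x'))\big]\\
&\le\mathbb E\big|\mathbb E[\chi(\mathbf g(\mathbf x-\mathbf x'))\mid\mathbf a,\mathbf a',\mathbf g,\boldsymbol\Psi]\big|\\
&\le\big(\mathbb E\,\chi(\mathbf g(\mathbf x-\mathbf x'-\tilde{\mathbf x}+\tilde{\mathbf x}'))\big)^{1/2}\\
&\le e^{-c_3B|\xi|^2}+o(1)
\end{aligned} \tag{13}
$$
for a constant $c_3>0$. The last line follows by integrating over $\mathbf g$ and applying Property 6. It is uniform in $s$ and $\xi$.

*Step 2: High frequencies.* Fix a real radial Schwartz function $k$ on $\mathbb C$ whose Fourier transform takes values in $[0,1]$ and equals one on the unit disk. Let $K$ be convolution in $z_1$ with $k_\Omega(w)=\Omega^2k(\Omega w)$, where $B\Omega^2\ge1$.

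Take $s$ to be the sign of $\mathbb E[(F_t-KF_t)(\mathbf z)\mid\mathbf a,\mathbf g,\boldsymbol\Psi]$, and define
$$
\rho(w)=\mathbb E\big[s(\mathbf a)\pi^{-1}e^{-|w-\mathbf g\mathbf x|^2}\mid\mathbf z',\mathbf g,\boldsymbol\Psi\big],\qquad \rho_\perp=\rho-K\rho.
$$
Since $|F_t|\le1$,
$$
\mathbb E\big|\mathbb E[(F_t-KF_t)(\mathbf z)\mid\mathbf a,\mathbf g,\boldsymbol\Psi]\big|=\mathbb E\int F_t(w,\mathbf z')\rho_\perp(w)\,dw\le\mathbb E\|\rho_\perp\|_1.
$$
The Fourier transform of $\rho$ is $X(\xi)e^{-|\xi|^2/4}$. Plancherel's theorem and (13) give
$$
\mathbb E\|\rho_\perp\|_2^2\le CB^{-1}e^{-c_3B\Omega^2}+o(1).
$$
Moreover, $\mathbb E\int|w|^2|\rho_\perp(w)|\,dw\le C(\mathbb E|z_1|^2+\Omega^{-2})\le CB$. Use the Cauchy–Schwarz inequality on the disk $|w|^2\le Be^{c_3B\Omega^2/2}$ and the second moment outside it. This yields
$$
\mathbb E\|\rho_\perp\|_1\le Ce^{-c_3B\Omega^2/4}+o(1). \tag{14}
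$$

*Step 3: Low frequencies.* Because $f_t\ge0$ and $\sum_tf_t=1$, we have pointwise
$$
\sum_t|KF_t|\le\|\Gamma k_\Omega-k_\Omega\|_1\le\frac q4\|\nabla^2k_\Omega\|_1\le Cq\Omega^2, \tag{15}
$$
where the middle inequality follows from the heat equation. Choose $B\Omega^2=C(b+\log B)$ with $C$ large. Summing (14) over the $2^b$ messages and adding (15) proves (12).

*Step 4: Fusion.* The left side of (12) is twice the expected total variation distance between the two laws of $d_{ij}$, given $\boldsymbol\Phi$ and the other activities. This distance is zero for APs at other sites. The messages from different APs are conditionally independent, so the distance between their joint laws is at most the sum of these distances.

Since $\mathbb Eq=1/\omega\le C\log B$ and $Mb\le\sqrt B$, the expected sum is at most
$$
C(\log B)^2/\sqrt B+o(1)\le\varepsilon^2+o(1).
$$
The property follows from (F4). ∎

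### C. Joint Detection

**Property 8** *[Five APs Identify the Strong Users]:* From the signals of any five APs, one can compute a set $\hat{\mathcal S}$ with $|\hat{\mathcal S}\triangle\mathcal S|\le3B^{-5/4}N$ w.h.p.

*Proof:* Write the five signals as $\mathbf Y=\boldsymbol\Phi\boldsymbol\Theta+\mathbf N$. Put $k=\lceil\lambda N_1+N^{2/3}\rceil$ and $\ell=L-k=(\varepsilon+o(1))L$. W.h.p., $0\le k-|\mathcal S|=o(N)$.

Let $\boldsymbol\Pi_{\mathcal A}$ project onto the orthogonal complement of the pilots indexed by $\mathcal A$. Choose $\hat{\mathcal S}$ to minimize $R(\mathcal A)=\|\boldsymbol\Pi_{\mathcal A}\mathbf Y\|_F^2$ over sets of $k$ strong users.

Given $\boldsymbol\Theta$, the variable $R(\mathcal A)$ is a sum of $\ell$ independent squared norms of $\mathcal{CN}(0,\mathbf G_{\mathcal A})$ vectors, where
$$
\mathbf G_{\mathcal A}=2\mathbf I+\mathbf H_{\mathcal A}+o_P(1),\qquad \mathbf H_{\mathcal A}=\boldsymbol\Theta_{\mathcal S\setminus\mathcal A}^H\boldsymbol\Theta_{\mathcal S\setminus\mathcal A}/L.
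$$
The term $2\mathbf I+o_P(1)$ comes from the noise and the weak users, and does not depend on $\mathcal A$. Taking one set $\mathcal A\supseteq\mathcal S$ shows that $R(\hat{\mathcal S})\le(10+o(1))\ell$ w.h.p.

We now exclude all sets with $|\mathcal S\setminus\mathcal A|=xN$ and $x\ge B^{-5/4}$. For $\mathbf h\sim\mathcal{CN}(0,\mathbf I_5)$ and a unit vector $\mathbf w$, each of the events
$$
\|\mathbf h\|^2\le(x/4)^{1/5},\qquad |\mathbf w^H\mathbf h|^2\le x/4
$$
has probability at most $x/4$. These events form a Vapnik–Chervonenkis class. By the uniform law of large numbers, w.h.p. each of them holds for at most $xN/2$ users of $\mathcal S$, simultaneously for all $\mathbf w$ and $x\ge B^{-5/4}$. Hence
$$
\operatorname{tr}\mathbf H_{\mathcal A}\ge cx^{6/5}B,\qquad \mathbf H_{\mathcal A}\succeq cx^2B\,\mathbf I. \tag{16}
$$

If $x\ge\varepsilon^2$, the second bound in (16) and (F3) give
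$$
\mathbb P(R(\mathcal A)\le11\ell\mid\boldsymbol\Theta)\le\Big(\frac C{\varepsilon^4B}\Big)^{5\ell}\le B^{-9\ell/2}=e^{-9\Lambda L/8+o(L)}.
$$
There are at most $e^{\Lambda L+o(L)}$ candidate sets, so the union bound vanishes.

If $B^{-5/4}\le x<\varepsilon^2$, the first bound in (16) and (F3) give
$$
\mathbb P(R(\mathcal A)\le(10+o(1))\ell\mid\boldsymbol\Theta)\le\exp\big(-c\varepsilon L\min\{1,x^{12/5}B^2\}\big).
$$
For each $x$ there are at most $\exp(CNx\log(e/x))$ candidates. We have $x<\varepsilon^2$ and $x^{7/5}B^2\ge B^{1/4}$. Thus, for large $A$, the negative exponent is at least twice the positive one, and the union bound again vanishes.

It follows that $|\mathcal S\setminus\hat{\mathcal S}|\le B^{-5/4}N$ w.h.p. Since $|\hat{\mathcal S}|=|\mathcal S|+o(N)$, the property follows. ∎

**Property 9** *[Detection After Nulling]:* Given $\hat{\mathcal S}$ and $n$ further APs at site $l$, the users in weak group $l$ can be detected with average error at most $\lambda/2+o(1)$.

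*Proof:* Let $\mathcal W$ be the set of active users in the group, and let
$$
\boldsymbol\Sigma=\mathbf I+B\boldsymbol\Phi_{\mathcal S}\boldsymbol\Phi_{\mathcal S}^H+\omega^{-1}\boldsymbol\Phi_{\mathcal W}\boldsymbol\Phi_{\mathcal W}^H.
$$
Given $\boldsymbol\Phi$, the activities and $\hat{\mathcal S}$, the $n$ statistics $\boldsymbol\phi_i^H\boldsymbol\Pi_{\hat{\mathcal S}}\mathbf y_j$ are i.i.d. $\mathcal{CN}(0,\hat V_i)$, where
$$
\hat V_i=\boldsymbol\phi_i^H\boldsymbol\Pi_{\hat{\mathcal S}}\boldsymbol\Sigma\boldsymbol\Pi_{\hat{\mathcal S}}\boldsymbol\phi_i.
$$
Define $V_i$ in the same way with $\mathcal S$ in place of $\hat{\mathcal S}$. The weak pilots are independent of $\boldsymbol\Pi_{\mathcal S}$, whose rank is $(\varepsilon+o_P(1))L$. Therefore
$$
V_i=2\varepsilon+a_i\varepsilon^2/\omega+o_P(1)=2\varepsilon\big(1+8D^3a_i/\sqrt n\big)+o_P(1). \tag{17}
$$

W.h.p., the matrices defining $\hat V_i$ and $V_i$ differ by a matrix of rank at most $2|\hat{\mathcal S}\triangle\mathcal S|$ and norm at most $CB$. By (F1) and Property 8,
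$$
\sum_i|\hat V_i-V_i|\le CB^{-1/4}N.
$$
Put $\delta=D/\sqrt n\ge c\varepsilon$. The group contains at least $c\varepsilon N$ users. Hence $\hat V_i$ is within $2\varepsilon\delta$ of the limit in (17), except for a fraction at most $CB^{-1/4}\varepsilon^{-3}+o_P(1)\le\lambda/4+o_P(1)$ of the group.

For the remaining users, $\hat V_i\le2\varepsilon(1+\delta)$ when $a_i=0$. When $a_i=1$, we have $\hat V_i\ge2\varepsilon(1+\delta)^3$, because $4\delta+3\delta^2+\delta^3\le8D^3/\sqrt n$. Declare user $i$ active if the average energy of its $n$ statistics exceeds $2\varepsilon(1+\delta)^2$. By (10), this test errs with probability at most $\lambda/4$. ∎

## VII. The Gap Between SMV and MMV Based Detection

**Theorem:** Let $0<\lambda\le1/2$ and $\lambda\gamma>1$. For all $m\ge6$, $M\ge2$ and $b\ge1$,
$$
c\min\Big\{1,\frac m{\log(Mb)}\Big\}\le\mathrm{Gap}(m,M,b)\le C\min\Big\{1,\frac m{\log M}\Big\},
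$$
$$
c\min\Big\{1,\frac{\sqrt m}{\log(Mb)}\Big\}\le\mathrm{Gap}_{\rm co}(m,M,b)\le C\min\Big\{1,\frac{\sqrt m}{\log M}\Big\}.
$$
The lower bounds also hold with $\liminf$ in (2).

*Proof:* For the upper bounds, take $\varepsilon=2C/\log M$, with $C$ as in Property 4. If $\varepsilon\ge1/4$, then $M$ is bounded and the claims are trivial. Otherwise, Properties 4 and 5 bound the two gaps by $Cm\varepsilon+e^{-\sqrt M}$ and $C\sqrt m\,\varepsilon+e^{-\sqrt M}$, respectively.

For the lower bounds, use the parameters of Section VI. The joint detector uses its first five APs to compute $\hat{\mathcal S}$, which gives its decisions on the strong users. It applies Property 9 wherever enough further APs are available, and declares all other users inactive. It has error $\lambda$ on out-of-range users, which no detector can improve.

For the first lower bound, take $n=1$ and $r=\lfloor(\kappa-1)/\omega\rfloor\le C/\varepsilon$. The weak users form a fraction at least $c$ of all users. A given site contains one of the last $m-5$ APs with probability
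$$
1-(1-1/r)^{m-5}\ge c\min\{1,m\varepsilon\}.
$$
By Properties 7–9, the gap is at least $c\min\{1,m\varepsilon\}-\varepsilon^2-3B^{-5/4}$.

For the second lower bound, take $r=1$, and let $n\le m-5$ be the largest integer for which $\omega\le\kappa-1$. Then $\omega\ge c\min\{1,\sqrt m\,\varepsilon\}$, and the gap is at least
$$
\frac{\lambda\omega}\kappa\Big(\frac12-\varepsilon^2\Big)-3B^{-5/4}.
$$

In both cases, the negative terms are at most half the positive term when $A$ is large. Once $A$ is fixed, $\varepsilon\ge c/\log(Mb)$, which completes the proof. ∎

Consequently, under the same assumptions and for $0<\delta<c$, the smallest $M\ge2$ with $\mathrm{Gap}(m,M,b)\le\delta$ satisfies
$$
b^{-1}e^{cm/\delta}\le M\le e^{Cm/\delta}.
$$
For co-located networks, the same holds with $\sqrt m$ in place of $m$.

**Remark 3:** Suppose instead that $\kappa<1$. Taking $\varepsilon=\min\{1-\kappa,1/5\}$ gives $T=0$ and $\tau\le C\sigma_0^2$. Put
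$$
\bar s(u)=\int\min\{1,\beta(u,v)/\sigma_0^2\}\,d\nu(v).
$$
By (8), the votes for an active user have bias at least $c\bar s(u)$. In the proof of Property 5, we have $\mathbb E[w_{ij}\mid u_i]\le\bar s(u_i)$. Repeating both proofs with $\mathcal U=\{\bar s<\delta\}$ bounds the gap by $m\delta+e^{-cM\delta^2}$. Hence $\mathrm{Gap}\le Cm\sqrt{(\log M)/M}$, and there is no exponential penalty.

**Remark 4:** The networks in the lower bounds depend on $Mb$, and also on $m$ in the co-located case. The theorem is therefore compatible with the conclusion of [1] that the error vanishes as $M\to\infty$ in a fixed network. We do not claim an exponential loss for the uniform disk model.

## VIII. Conclusion

For overloaded networks with Gaussian pilots and Rayleigh fading, we have determined the large-system worst-case gap between separable and joint activity detection up to constant factors, for $m\ge6$ and messages of fixed length. Separable detection can always approach the error of $m$ cooperating APs, but it may need exponentially many APs in $m$, or in $\sqrt m$ when the APs are co-located. One-bit votes attain this order. Neither better local estimation nor a better per-user fusion rule can improve it.
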